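# Unstable Sampling over Abelian Groups and the Inverse Max-Norm of Hadamard Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain lower bounds on the stability with which a function over a finite Abelian group can be recovered from few samples when its Fourier support $Q$ is known. If $Q$ is a subgroup, some $|Q|$ sample points give an interpolation matrix whose inverse has max-norm (largest absolute row sum) 1. Sitharam and Straney asked how small this norm can be made for an arbitrary set of $m=2^p$ characters of $\mathbb{Z}_2^n$. We show that no constant suffices: for large $p$ and $n>p$, some $Q$ forces norm at least $(\ln\ln m)^{1/5}$, even with $m^{1/6}$ extra samples.

The proof shows that sample points cannot be adapted to $m$ random characters of a group $G$ with $\ln|G|=m^{o(1)}$. With high probability, *every* set of $O(m)$ points has asymptotically the same singular value distribution against these characters as against a fresh random set.

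As an application, we determine the optimal noise amplification with $dm$ samples, for fixed $d>1$ and almost every $Q\subseteq\mathbb{Z}_2^n$ of size $m$, when $n=m^{o(1)}$ and $m=o(2^n)$.

**Keywords:** Abelian groups, Hadamard matrices, interpolation, Marchenko–Pastur law, Riesz bases, sample compression, subset selection.

## 1 Introduction

A function over a finite Abelian group $G$ whose spectrum lies in a known set $Q$ can be recovered from $|Q|$ of its values. One chooses a sample set $S$ for which $H_{S,Q}=[\chi_q(x)]_{x\in S,\,q\in Q}$ is invertible, and applies the inverse to the samples. If each sample is off by at most $\epsilon$, the worst error in a Fourier coefficient is $\epsilon$ times the *max-norm* $\|H_{S,Q}^{-1}\|_\infty$, by which we mean the largest absolute row sum.

Sitharam and Straney [15] construct sample sets for subgroups and transversals $Q$. For these, $H_{S,Q}$ is a character table and the inverse max-norm is 1. Their first open problem asks for a small inverse max-norm, for instance $O(2^p)$, when $Q$ is an arbitrary set of $2^p$ characters of $\mathbb{Z}_2^n$. The classical choice of a largest determinant gives $2^p$ (Observation 1). We ask whether the constant bound of the subgroup case can be kept.

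Consider the two evident approaches to a lower bound. The first is to give $Q$ a special shape. Ferguson, Mayeli and Sothanaphan [4] found sets for which every square $H_{S,Q}$ has large condition number, and some Euclidean sets have no exponential Riesz basis at all [9], [12], [16]. However, a large condition number does not force a large max-norm. For $Q=\mathbb{Z}_2^n\setminus\{0\}$, the condition number is always $2^{n/2}$ and the inverse max-norm is always 1. Moreover, over $\mathbb{Z}_2^n$ any one prescribed row of the inverse can be given absolute sum 1 (Observation 1).

The second approach is to choose $Q$ at random. The singular values of Fourier submatrices are well understood when $S$ is random and independent of $Q$ [3]; see also [7]. Here, however, $S$ is chosen after $Q$. There are exactly as many choices of $S$ as of $Q$, which defeats a direct union bound. We overcome this obstacle.

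We prove two main results.

The first main result is Theorem 8 in Subsection 3.1. Choose $r$ characters of $G$ at random, where $\ln|G|=r^{o(1)}$. Then, with high probability and simultaneously for all sample sets of size $O(r)$, each fixed normalized spectral moment is close to its mean under a fresh choice of characters. The proof shows that the effect of adding one character can be predicted from $o(r)$ bits of information about the sample set, and takes a union bound over these descriptions. It combines Lindeberg's replacement method, Maurey's empirical method as used in [13], and the idea of sample compression [10].

The second main result is Theorem 12 in Subsection 3.2. For large $p$ and all $n>p$, there is a set $Q$ of $m=2^p$ characters of $\mathbb{Z}_2^n$ such that every invertible $H_{S,Q}$ satisfies
$$\|H_{S,Q}^{-1}\|_\infty\ge(\ln\ln m)^{1/5}.$$
The bound survives $m^{1/6}$ extra samples, and it has an analogue in every large finite Abelian group. To our knowledge, this is the first unbounded lower bound for the Hadamard problem of [15]. It remains far from the upper bound $m$.

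Finally, Section 4 shows that the subset selection bounds of [8], [2], [17] are asymptotically exact for almost every $Q\subseteq\mathbb{Z}_2^n$ of size $m$. This holds for a fixed oversampling ratio $d>1$, when $n=m^{o(1)}$ and $m=o(2^n)$.

**Organization.** Section 2 fixes notation and collects standard estimates. Section 3 proves the main results. Section 4 gives applications and open problems.

## 2 Preliminaries and basic estimates

Throughout, $G$ is a finite Abelian group of order $N$ with characters $\chi_q$, $q\in G$. As in [15], $D_0^{G,Q}$ is the span of $\{\chi_q:q\in Q\}$. Fourier coefficients and the norms $\|f\|_1,\|f\|_2,\|f\|_4$ refer to the uniform probability measure on $G$. For vectors, $|v|$ is the Euclidean norm and $|v|_\infty$ is the largest modulus of an entry. For matrices, $\|A\|$ is the operator norm and $\|A\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants.

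A *recovery matrix* for $(S,Q)$ is a left inverse of $H_{S,Q}$. It maps $f|_S$ to $\hat f|_Q$ for every $f\in D_0^{G,Q}$.

**Observation 1.** *Let $Q\subseteq G$ be nonempty.*

1. *For some $S$ of size $|Q|$, all entries of $H_{S,Q}^{-1}$ have modulus at most 1. Hence $\|H_{S,Q}^{-1}\|_\infty\le|Q|$.*
2. *If $G=\mathbb{Z}_2^n$ and $q\in Q$, then for some $S$ of size $|Q|$, row $q$ of $H_{S,Q}^{-1}$ has absolute sum 1.*

*Proof.* (1) This is the maximal volume argument; see [6]. Maximize $|\det H_{S,Q}|$. By Cramer's rule the Lagrange interpolation functions are bounded by 1 on $G$. Their Fourier coefficients are the entries of the inverse.

(2) Translate $Q$ so that $q=0$, and let $\Lambda$ be a maximal subgroup with $\Lambda\cap Q=\{0\}$. Every coset of $\Lambda$ meets $Q$, since otherwise it could be adjoined to $\Lambda$. So the rows of $H_{G,Q}$ indexed by $\Lambda^\perp$ are independent, and they extend to a basis $S$. The average of $f\in D_0^{G,Q}$ over $\Lambda^\perp$ is $\hat f(0)$. □

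### 2.1 Random Lists of Characters

Fix $d\ge1$ and $2\le r\le N$, with $N$ larger than an absolute constant. A set $T\subseteq G$ is *admissible* if $|T|\le dr$. For such a set, a frequency $\xi\in G$, and a list $B$ of frequencies, put
$$v_\xi=r^{-1/2}(\chi_\xi(x))_{x\in T},\qquad \Gamma_B=\sum_{\xi\in B}v_\xi v_\xi^*.$$
The dependence on $T$ is left implicit. A *random list* has independent uniform entries. Note that $|v_\xi|^2\le d$, and that $\mathbb{E}\,v_\xi v_\xi^*=I/r$ for uniform $\xi$.

We use the following form of the theorem of Rudelson and Vershynin [13].

**Fact 2** ([5], Theorem 12.31). *Let $B$ be a random list of length $r\ge Cs\ln^4N$. With probability at least $1-N^{-\ln^3N}$, we have $\|\Gamma_B-I\|\le1/2$ for all $T$ with $|T|\le s$.*

Set $L=C_0d\ln^4N$ for a large absolute constant $C_0$. A list $B$ is *tame* if $\|\Gamma_B\|\le L$ for every admissible $T$. Sublists of tame lists are tame.

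**Lemma 3.**

1. *A random list of length at most $2r$ is tame with probability at least $1-2N^{-\ln^3N}$.*
2. *For a fixed admissible $T$ and a random list $B$ of length at most $r$, the matrix $\mathbb{E}\,\Gamma_B^k$ is diagonal, and $r^{-1}\mathbb{E}\operatorname{tr}\Gamma_B^k\le6d^{k+1}k!$.*

*Proof.* (1) It suffices to bound the norm by $L/2$ for a list of length $r$. Let $s=\lfloor r/(C\ln^4N)\rfloor$. If $s=0$, use $\|\Gamma_B\|\le\operatorname{tr}\Gamma_B\le dr$. Otherwise split $T$ into $\lceil dr/s\rceil$ parts of size at most $s$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so Fact 2 applies.

(2) Adding $\xi$ to every entry of $B$ preserves its law and conjugates $\Gamma_B$ by $\operatorname{diag}(\chi_\xi)$. Since characters separate points, $\mathbb{E}\,\Gamma_B^k$ is diagonal.

Convexity gives $\mathbb{E}\exp(v_\xi v_\xi^*/d)\preceq(1+(e-1)/(dr))I$. Applying the Golden–Thompson inequality once for each entry of $B$, as in [1], gives $\mathbb{E}\operatorname{tr}e^{\Gamma_B/d}\le6dr$. Now use $t^k\le d^kk!\,e^{t/d}$. □

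The next lemma is Rudin's fourth moment argument [14].

**Lemma 4.** *Let $R$ be a random list of length $r\le N^{1/5}$. With probability $1-o(1)$, its entries are distinct and $\|g\|_1\ge\|g\|_2/\sqrt3$ for all $g\in D_0^{G,R}$.*

*Proof.* A relation $q_a+q_b=q_c+q_e$ in which some index occurs exactly once has probability $1/N$. So, with probability at least $1-r^4/N$, the entries are distinct and the indices in every relation pair up. Each of the three pairings contributes at most $\|g\|_2^4$ to $\|g\|_4^4$. Hölder's inequality gives $\|g\|_1\ge\|g\|_2^3/\|g\|_4^2$. □

## 3 Lower bounds for sampling

In this section we first show that adapting the sample set to random characters barely changes the spectral distribution. We then convert this into a max-norm bound.

### 3.1 Random Basis, Arbitrary Sample Set

We wish to control $\operatorname{tr}\Gamma_B^k$ uniformly in $T$. The induction on $k$ also needs to control the largest entries of the vectors $\Gamma_B^kv_\xi$. The following definition covers both quantities.

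**Definition 5.** A *probe* is a pair $(T,U)$, where $T$ is admissible and the $T\times T$ matrix $U$ is either the identity or a link. A *link* is a matrix with $\|U\|\le L$ whose column $x$ equals $\theta_xv_{\xi_x}$, for some $\xi_x\in G$ and $\theta_x\in\{0,\pm1,\pm i\}$. For a given probe put
$$Z_k(B)=r^{-1}\operatorname{Re}\operatorname{tr}(U\Gamma_B^k).$$
With $B,B'$ independent random lists of length $\ell$, define
$$\varepsilon_k=\max_{0\le\ell\le r}\ \mathbb{E}_B\max_{(T,U)}\big|Z_k(B)-\mathbb{E}_{B'}Z_k(B')\big|.$$

In this subsection $1\le k\le\ln N$, and $X\lesssim Y$ means $X\le L^{Ck^2}Y$. For lists of length at most $r$ we always have $|Z_k|\le dL(dr)^k$. By Lemma 3(1), lists that are not tame therefore contribute $\lesssim1/r$ to expectations of $|Z_k|$. In particular $\varepsilon_k\lesssim1$.

The main ingredients of Theorem 8 are two lemmas. The first shows that links detect large entries. Let $\lambda_c(B)\ge0$ be the maximum of $Z_c(B)$ over all probes in which $U$ is a link.

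**Lemma 6.** *Let $B$ and $P$ be tame lists, let $P$ have length $h\ge1$, and let $0\le c<k$. For every admissible $T$,*
$$\frac1h\sum_{\xi\in P}|\Gamma_B^cv_\xi|_\infty\lesssim\Big(\frac{r\lambda_c(B)}{h}\Big)^{1/3}.$$
*Moreover, if $B$ is a random list of length at most $r$, then $\mathbb{E}\lambda_c(B)\lesssim\varepsilon_c+r^{-1/2}$.*

*Proof.* Let $V$ have columns $v_\xi$, $\xi\in P$, and put $W=\Gamma_B^cV$. Then $\|W\|^2\le L^{2c+1}$. Let $a_j$ be the largest modulus in column $j$ of $W$, attained in row $x(j)$.

For each row $x$ of the form $x(j)$, choose $j(x)$ maximizing $a_j$ subject to $x(j)=x$. Choose $\theta_x\in\{\pm1,\pm i\}$ with $\operatorname{Re}\theta_xW(x,j(x))\ge a_{j(x)}/\sqrt2$. Let column $x$ of $U$ be $\theta_x$ times column $j(x)$ of $V$, and let the other columns be zero.

The indices $j(x)$ are distinct, so $\|U\|\le\|V\|\le L$ and $U$ is a link. Hence $\sum_xa_{j(x)}\le\sqrt2\,r\lambda_c(B)$, and
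$$\sum_ja_j^3\le\sum_xa_{j(x)}\sum_j|W(x,j)|^2\le\sqrt2\,L^{2c+1}r\lambda_c(B).$$
Hölder's inequality gives the first claim.

The entries of a link have modulus at most $r^{-1/2}$. By Lemma 3(2), $|\mathbb{E}Z_c(B')|\lesssim r^{-1/2}$ for each fixed link. This gives the second claim. □

The second lemma concerns the effect of adding one frequency to a list. For a given probe define
$$\Phi_B(\xi)=\operatorname{Re}\operatorname{tr}U\big[(\Gamma_B+v_\xi v_\xi^*)^k-\Gamma_B^k\big].$$
Expanding the power writes $\Phi_B(\xi)$ as the real part of a sum of $2^k-1$ products. Each product has at most $k$ factors of the shape
$$F(\xi)=v_\xi^*M_1\cdots M_jv_\xi,\qquad0\le j\le k.\tag{1}$$
Here at most one $M_i$ is $U$, and the others, at most $k-1$ in number, equal $\Gamma_B$. If $B$ is tame, then $|F|\le L^{k+1}$ and $|\Phi_B|\lesssim1$. As long as the factors obey this bound, changing one of them by $\alpha$ changes $\Phi_B$ by $\lesssim|\alpha|$.

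**Lemma 7.** *Let $1/r\le\eta\le1$. To each list $B$ one can assign a family $\mathcal{F}_B$ of real functions on $G$, with $\ln|\mathcal{F}_B|\lesssim\eta r$ and $\max|\varphi|\lesssim1$ for all $\varphi\in\mathcal{F}_B$, so that the following holds. If $B$ is tame, then for every probe and every list $P$ there is $\varphi\in\mathcal{F}_B$ with*
$$\sum_{\xi\in P}|\Phi_B(\xi)-\varphi(\xi)|\lesssim\eta^{-(k+1)/2}\sum_{c<k}\sum_{\xi\in P}|\Gamma_B^cv_\xi|_\infty.$$

*Proof.* Fix a probe. Let $\Delta_0,\dots,\Delta_k$ be diagonal $T\times T$ matrices whose diagonal entries are all independent, equal to $1/\eta$ with probability $\eta$ and to 0 otherwise. Replace each factor (1) by
$$\tilde F(\xi)=v_\xi^*\Delta_0M_1\Delta_1\cdots M_j\Delta_jv_\xi,$$
and project this number onto the disc of radius $L^{k+1}$. Let $\varphi$ be the function obtained from $\Phi_B$ by these replacements. Then $\max|\varphi|\lesssim1$.

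*The family.* Record whether $U$ is the identity. For each pair $(i,x)$ with $\Delta_i(x,x)\ne0$, record $(i,x)$, together with $(\xi_x,\theta_x)$ if $U$ is a link. We have
$$\Gamma_B(x,x')=r^{-1}\sum_{\xi\in B}\chi_\xi(x-x'),$$
and a link has $U(x,x')=\theta_{x'}r^{-1/2}\chi_{\xi_{x'}}(x)$. So $B$ and the record determine $\varphi$, with no further knowledge of the probe.

Let $\mathcal{F}_B$ consist of the functions given by records with at most $3(k+1)\eta dr$ pairs. Then
$$\ln|\mathcal{F}_B|\le\ln2+3(k+1)\eta dr\ln\big(1+5(k+1)N^2\big)\lesssim\eta r.$$

*The error.* Let $B$ be tame. Write $\Delta_i=I+\Xi_i$ and expand $\tilde F-F$. The entries of the $\Xi_i$ are independent and centered, with variance $(1-\eta)/\eta$, so the resulting monomials are orthogonal. The monomials that use a given nonempty set of $u$ positions $i$ contribute
$$\Big(\frac{1-\eta}\eta\Big)^u\sum_{x_1,\dots,x_u}|a(x_1)|^2\,|W_1(x_1,x_2)|^2\cdots|W_{u-1}(x_{u-1},x_u)|^2\,|b(x_u)|^2\tag{2}$$
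to $\mathbb{E}|\tilde F-F|^2$. Here $a^*$ is the part of (1) before the first chosen position, $b$ is the part after the last, and the $W_i$ are the products in between.

Since $U$ occurs at most once, one of $a,b$ equals $\Gamma_B^cv_\xi$ for some $c<k$. Bound that vector by its largest entry, and sum over the $x_i$ starting from its end. The row and column sums of $[|W_i(x,x')|^2]$ are at most $\|W_i\|^2$. Hence the sum in (2) is $\lesssim\max_{c<k}|\Gamma_B^cv_\xi|_\infty^2$. Adding over the sets of positions gives
$$\mathbb{E}|\tilde F-F|^2\lesssim\eta^{-(k+1)}\max_{c<k}|\Gamma_B^cv_\xi|_\infty^2.$$

Projection onto the disc does not increase the error, so the asserted bound holds in expectation. By Markov's inequality, some outcome has both its error and its number of recorded pairs at most three times their means. This outcome gives the required $\varphi$. □

We are now in a position to prove the first main result.

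**Theorem 8.** *For $1\le k\le\ln N$ we have $\varepsilon_k\le L^{Ck^2}r^{-(60k)^{-k}}$. In particular, for independent random lists $B,B'$ of length $r$,*
$$\mathbb{E}_B\max_{|T|\le dr}\frac1r\big|\operatorname{tr}\Gamma_B^k-\mathbb{E}_{B'}\operatorname{tr}\Gamma_{B'}^k\big|\le(C_0d\ln^4N)^{Ck^2}\,r^{-(60k)^{-k}}.$$

*Proof.* Let $\beta_k=r^{-1/2}+\max_{c\le k}\varepsilon_c$, so that $\beta_0=r^{-1/2}$. It suffices to show that
$$\beta_k\lesssim\beta_{k-1}^{1/(30k)}.\tag{3}$$
Indeed, induction then gives $\beta_k\le L^{2Ck^2}r^{-1/(2\cdot30^kk!)}$, and $2\cdot30^kk!\le(60k)^k$.

Write $\beta=\beta_{k-1}$. We may assume $\beta\le1$, since $\beta_k\lesssim1$. Put
$$\eta=\beta^{1/(5k)},\qquad\delta=\eta^{2/3},\qquad h=\lceil\delta r\rceil.$$

Let $\mathbf q=(q_1,\dots,q_\ell)$ and $\mathbf q'=(q'_1,\dots,q'_\ell)$ be independent random lists, with $\ell$ attaining the maximum in Definition 5. Choose a maximizing probe, and the sign $\sigma$ of its deviation, as functions of the *multiset* of entries of $\mathbf q$. Then $\varepsilon_k=\mathbb{E}\,\sigma[Z_k(\mathbf q)-Z_k(\mathbf q')]$.

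Redefine $\sigma$ to be 0 unless the concatenation of $\mathbf q$ and $\mathbf q'$ is tame. This changes the expectation by $\lesssim1/r$. Both $\sigma$ and the probe are invariant under permutations of either list.

Replacing the entries one at a time gives
$$Z_k(\mathbf q)-Z_k(\mathbf q')=\frac1r\sum_{t=1}^{\ell}\big[\Phi_{B_t}(q_t)-\Phi_{B_t}(q'_t)\big],\qquad B_t=(q'_1,\dots,q'_{t-1},q_{t+1},\dots,q_\ell).$$
After multiplication by $\sigma$, the terms with $\ell-t<\sqrt\delta\,r$ contribute $\lesssim\sqrt\delta+1/r$ in total. Fix any other $t$. Let $I=\{t,\dots,t+h-1\}$, and let $B$ be $B_t$ with the sublist $J=(q_{t+1},\dots,q_{t+h-1})$ removed.

**Claim 1.** *For $\xi\in\{q_t,q'_t\}$ we have $\mathbb{E}\,|\sigma|\,|\Phi_{B_t}(\xi)-\Phi_B(\xi)|\lesssim\delta^{1/4}$.*

Telescope the change in a factor (1) into at most $k$ terms $a^*\Gamma_Jb$. Here $a$ is built from $v_\xi$, $U$ and $\Gamma_{B_t}$, while $b$ is built from $v_\xi$, $U$ and $\Gamma_B$. When $\sigma\ne0$, the Cauchy–Schwarz inequality gives $|a^*\Gamma_Jb|\lesssim(a^*\Gamma_Ja)^{1/2}$. The vector $a$ is invariant under permutations of $q_{t+1},\dots,q_\ell$. Therefore
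$$\mathbb{E}\,|\sigma|\,a^*\Gamma_Ja=\frac{h-1}{\ell-t}\,\mathbb{E}\,|\sigma|\,a^*\Gamma_{(q_{t+1},\dots,q_\ell)}a\lesssim\sqrt\delta.$$
This proves Claim 1.

**Claim 2.** *We have $\big|\mathbb{E}\,\sigma[\Phi_B(q_t)-\Phi_B(q'_t)]\big|\lesssim\eta^{-(k+1)/2}(\beta/\delta)^{1/3}+(\eta/\delta)^{1/2}$.*

The list $B$ uses no index in $I$. By symmetry, the expectation therefore equals
$$\mathbb{E}\,\frac\sigma h\sum_{i\in I}\big[\Phi_B(q_i)-\Phi_B(q'_i)\big].$$
Whenever $\sigma\neq0$, apply Lemma 7 with $P=(q_i,q'_i)_{i\in I}$ to replace $\Phi_B$ by a member of $\mathcal{F}_B$. By Lemma 6 and Jensen's inequality, the expected cost is $\lesssim\eta^{-(k+1)/2}(\beta/\delta)^{1/3}$. What remains is at most
$$\mathbb{E}\max_{\varphi\in\mathcal{F}_B}\Big|\frac1h\sum_{i\in I}\big[\varphi(q_i)-\varphi(q'_i)\big]\Big|.$$
This expression no longer involves the probe. Given $B$, the family $\mathcal{F}_B$ is fixed and the entries of $P$ are independent and uniform. Hoeffding's inequality and a union bound show that the expression is $\lesssim(\eta r/h)^{1/2}$. This proves Claim 2.

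Summing over $t$, we obtain
$$\varepsilon_k\lesssim r^{-1}+\delta^{1/4}+\eta^{-(k+1)/2}(\beta/\delta)^{1/3}+(\eta/\delta)^{1/2}.$$
The third term equals $\eta^{7k/6-13/18}$. Each of the four terms is thus at most $\eta^{1/6}=\beta^{1/(30k)}$, which proves (3). □

To use Theorem 8 we pass from moments to resolvents. For a list $B$ of length $r$ and $y>0$, let
$$g_T(y)=r^{-1}\operatorname{tr}(\Gamma_B+y^2)^{-1}.$$
Let $\bar g_T(y)$ be its mean over a random list, with $T$ held fixed.

**Lemma 9.** *Let $T$ be admissible and $K\ge1$. Suppose that $r^{-1}\operatorname{tr}\Gamma_B^k$ is within $\epsilon$ of its mean over a random list, for all $k\le K$. Then, with $u=\sqrt{K/(4d)}$,*
$$|g_T(y)-\bar g_T(y)|\le y^{-2}\big(\epsilon e^u+12d\,4^{-K}+2de^{-yu}\big).$$

*Proof.* Let $\psi(t)$ be the difference between $r^{-1}\operatorname{tr}\cos(t\sqrt{\Gamma_B})$ and its mean. We always have $|\psi|\le2d$. For $0\le t\le u$, Taylor's theorem and Lemma 3(2) give
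$$|\psi(t)|\le\epsilon\cosh t+12d^{K+1}\frac{K!\,t^{2K}}{(2K)!}\le\epsilon e^u+12d\,4^{-K}.$$
Now use the identity $(\lambda+y^2)^{-1}=y^{-1}\int_0^\infty e^{-yt}\cos(t\sqrt\lambda)\,dt$. □

### 3.2 Bases with Large Inverse Max-Norm

In this subsection $d=1$. We apply Theorem 8 to the frequencies that are *missing* from $Q$ and the points that are *missing* from $S$. The first lemma treats a fixed set, using a one-sided form of the Marchenko–Pastur equation [11].

**Lemma 10.** *If $0<y<1$ and $(1-y)r\le|T|\le r$, then $\bar g_T(y)\ge\frac1{2y}-1-\frac1{ry^2}$.*

*Proof.* Let $B=(q_1,\dots,q_r)$ be random. Let $\Gamma_j$ be $\Gamma_B$ without its $j$-th term, and put $a_j=v_{q_j}^*(\Gamma_j+y^2)^{-1}v_{q_j}$. The Sherman–Morrison formula gives
$$|T|-y^2\operatorname{tr}(\Gamma_B+y^2)^{-1}=\sum_j\frac{a_j}{1+a_j}.$$
By independence and interlacing, $\mathbb{E}a_j\le\gamma$, where $\gamma=\bar g_T(y)+1/(ry^2)$. Concavity then gives $1-y-y^2\gamma\le\gamma/(1+\gamma)$, that is,
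$$\frac1{1+\gamma}\le y+y^2\gamma.$$
So either $\gamma>1/y$ or $1+\gamma\ge1/(2y)$. The claim follows in both cases. □

**Lemma 11.** *Let $r=\lfloor N^{1/5}\rfloor$ and $y=(\ln\ln N)^{-0.42}$. With probability $1-o(1)$, a random list $R$ of length $r$ satisfies the conclusion of Lemma 4 and has the following property. For every $T\subseteq G$ with $|T|\ge(1-y)r$, there is $q\notin R$ such that every $f\in D_0^{G,R}$ agreeing with $\chi_q$ on $T$ satisfies*
$$\|\chi_q-f\|_1\ge(\ln\ln N)^{1/5}.$$

*Proof.* By passing to a subset, we may assume $|T|\le r$. Take $K=\lfloor(\ln\ln N)^{0.9}\rfloor$. Then $(60K)^K=(\ln N)^{o(1)}$, so Theorem 8 gives
$$\sum_{k\le K}\varepsilon_k\le\exp\big(-(\ln N)^{1-o(1)}\big).$$
By Markov's inequality, with probability $1-o(1)$ the hypothesis of Lemma 9 holds for all admissible $T$, with $\epsilon=e^{-\sqrt{\ln N}}$. Since $yu$ has order $(\ln\ln N)^{0.03}$, the error in Lemma 9 is $o(1)$. By Lemma 10, $g_T(y)\ge1/(3y)>1$ for all the sets $T$ in question.

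Now $g_T(y)$ is the average over $q\in G$ of $v_q^*(\Gamma_R+y^2)^{-1}v_q$. This quantity is at most 1 for $q\in R$, so it is at least $1/(3y)$ for some $q\notin R$.

Let $V$ have columns $v_\xi$, $\xi\in R$. If $f\in D_0^{G,R}$ agrees with $\chi_q$ on $T$, its coefficient vector $c$ satisfies $Vc=v_q$. Since $V^*(VV^*+y^2)^{-1}V\preceq I$, we get $\|f\|_2^2=|c|^2\ge1/(3y)$. By Lemma 4,
$$\|\chi_q-f\|_1\ge\frac1{3\sqrt y}-1,$$
which exceeds $(\ln\ln N)^{1/5}$ for large $N$. □

This brings us to the second main result.

**Theorem 12.** *The following hold for all sufficiently large $N$.*

1. *Every Abelian group of order $N$ has a subset $Q$ of size $N-\lfloor N^{1/5}\rfloor$ such that, whenever $|S|\le|Q|+N^{1/6}$, every recovery matrix for $(S,Q)$ has max-norm at least $(\ln\ln N)^{1/5}$.*
2. *If $N=2^p$ and $n>p$, then $\mathbb{Z}_2^n$ has a subset $Q$ of size exactly $N$ with the same property.*

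*Proof.* Let $r$, $y$ and $R$ be as in Lemma 11. Note that $N^{1/6}\le yr/2$.

(1) Put $Q=G\setminus R$ and $T=G\setminus S$, so that $|T|\ge(1-y)r$. Take $q$ from Lemma 11, and let $w$ be row $q$ of the recovery matrix, extended by zero to $G$. The function $N\bar w$ has Fourier coefficient 1 at $q$ and 0 elsewhere on $Q$. Hence $N\bar w=\chi_q-f$ with $f\in D_0^{G,R}$. It vanishes on $T$, so
$$\sum_x|w(x)|=\|\chi_q-f\|_1\ge(\ln\ln N)^{1/5}.$$

(2) It suffices to treat $n=p+1$. For larger $n$, use the same characters, project $S$ to the first $p+1$ coordinates, and add the columns of the recovery matrix that have the same projection. This does not increase the max-norm.

Let $G=\mathbb{Z}_2^p$. Along with $R$, choose an independent random list $P$ of length $r$. With probability at least $1-r^4/N$, the $r^2$ sums $\rho+\pi$ with $\rho\in R$ and $\pi\in P$ are distinct. Fix lists with all these properties, and define
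$$Q=(\{0\}\times P)\ \cup\ (\{1\}\times(G\setminus R))\ \subseteq\ \mathbb{Z}_2\times G.$$
Then $|Q|=N$.

Let $T$ be the set of $x\in G$ over which $S$ has no point, and let $T_2$ be the set over which it has two. Then $|T_2|-|T|=|S|-N\le yr/2$. By taking real parts, we may assume that the recovery matrix is real. For a row $w$, extended by zero, put
$$w^\pm(x)=N\big(w(0,x)\pm w(1,x)\big).$$
The absolute sum of the row is at least $\|w^-\|_1$, and $w^-$ vanishes on $T$.

*Case 1: $|T|\ge(1-y)r$.* Take $q$ from Lemma 11. Row $(1,q)$ has $w^-=\chi_q-f$ with $f\in D_0^{G,R}$, and we conclude as in (1).

*Case 2: $|T|<(1-y)r$.* Then $|T_2|\le r-yr/2$. For $\pi\in P$, let $w_\pi$ be row $(0,\pi)$. The function $w_\pi^+$ has Fourier coefficient 1 at $\pi$ and 0 elsewhere on $P$, while
$$w_\pi^-=\sum_{\rho\in R}A(\pi,\rho)\chi_\rho$$
for some $r\times r$ matrix $A$.

Put $\tau(x)=(-1)^b$ if $(b,x)$ is the only point of $S$ over $x$, and put $\tau=0$ on $T\cup T_2$. Then $w_\pi^+=\tau w_\pi^-$ outside $T_2$. So every $f\in D_0^{G,P}$ that vanishes on $T_2$ satisfies
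$$\hat f(\pi)=\mathbb{E}_x[w_\pi^+f]=\mathbb{E}_x[\tau w_\pi^-f]=\sum_{\rho\in R,\ \pi'\in P}A(\pi,\rho)\,\hat\tau(\rho+\pi')\,\hat f(\pi').$$

Let $W=[\hat\tau(\rho+\pi')]$. The sums $\rho+\pi'$ are distinct, so Parseval's identity gives $\|W\|_F\le1$. Let $\Pi$ be the orthogonal projection onto the coefficient vectors of the functions $f$ just considered. We have shown that $\Pi=AW\Pi$. Hence
$$yr/2\le r-|T_2|\le\operatorname{tr}\Pi\le\|A\|_F\|W\|_F\le\|A\|_F.$$
Some row $\pi$ of $A$ therefore has norm at least $y\sqrt r/2$. By Lemma 4, $\|w_\pi^-\|_1\ge y\sqrt{r/12}$, which exceeds $(\ln\ln N)^{1/5}$. □

## 4 Applications

### 4.1 Recovery from Noisy Samples

**Bounded noise.** Theorem 12 constrains every recovery method, linear or not. Let $Q$ be as in that theorem and let $H_{S,Q}$ be invertible. Interpolating the conjugate phases of the worst row of the inverse gives $f\in D_0^{G,Q}$ with $|f|\le1$ on $S$ and with a Fourier coefficient of size at least $(\ln\ln N)^{1/5}$. Zero data with noise $\epsilon$ are consistent with both $\epsilon f$ and $-\epsilon f$, so any method can err by $\epsilon(\ln\ln N)^{1/5}$. This limits recovery in $D_0^{G,Q}$; it is not a lower bound for learning the Boolean classes of [15].

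**Background on subset selection.** Under independent centered noise of unit variance, a recovery matrix $A$ has mean squared error $\|A\|_F^2$. Under noise bounded in Euclidean norm, the relevant quantity is the least singular value $\sigma_{\min}(H_{S,Q})$. Let $Q\subseteq\mathbb{Z}_2^n$ have size $m$, and let $m\le s<2^n$. By [8], [2], some $S$ of size $s$ has a recovery matrix with
$$\|A\|_F^2\le\frac m{s-m+1}.$$
By [17], Corollary 1.4, some $S$ of size $s$ has
$$\sigma_{\min}(H_{S,Q})\ge\sqrt{s+1}-\sqrt m.$$

**How the results apply.** These two bounds make no use of the group structure. For typical $Q$ in the following range, that structure yields no asymptotic improvement.

**Theorem 13.** *Fix $d>1$. Let $m\to\infty$, and let $G$ be any Abelian group of order $N$, with $m=o(N)$ and $\ln N=m^{o(1)}$. For all but a fraction $o(1)$ of the sets $Q\subseteq G$ of size $m$, every $S$ with $m\le|S|\le dm$ satisfies*
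$$\sigma_{\min}(H_{S,Q})\le(\sqrt d-1+o(1))\sqrt m,$$
*and every recovery matrix $A$ for $(S,Q)$ satisfies*
$$\|A\|_F^2\ge\frac1{d-1}-o(1).$$
*For $G=\mathbb{Z}_2^n$, both constants are optimal.*

*Proof.* Optimality follows from the bounds just quoted. Adding sample points can only help, so assume $|S|=\lfloor dm\rfloor$.

Take $r=m$. Obtain a uniform set $Q$ from a random list $B$ of length $m$ by replacing repeated entries with random unused ones. The expected number of replacements is at most $m^2/N=o(m)$. Let $K\to\infty$ slowly. By Theorem 8, with probability $1-o(1)$ there are $o(m)$ replacements and the hypothesis of Lemma 9 holds for all admissible sets, with $\epsilon=e^{-K}$. Fix any sequence of such outcomes and any sequence of sets $S$. It suffices to prove the bounds along a subsequence of each subsequence.

Take $T=S$, and let $V$ have columns $v_{q_1},\dots,v_{q_m}$ for a fresh random list. Pass to a subsequence on which the mean eigenvalue distribution of $V^*V$ converges to a probability measure $\nu$. By Lemma 9 and interlacing, the eigenvalue distribution of $H_{S,Q}^*H_{S,Q}/m$ also converges to $\nu$.

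Let $\mu$ be the spectral measure of $V^*V$ at the first basis vector. Let $\rho$ be the spectral measure of $\Gamma_{(q_2,\dots,q_m)}$ at $v_{q_1}$. The Schur complement formula gives, for $z>0$,
$$\int\frac{d\mu(t)}{t+z}\cdot\Big(z+\int\frac{z\,d\rho(t)}{t+z}\Big)=1.\tag{4}$$
The mean of $\mu$ tends to $\nu$ by symmetry. The mean of $\rho$ tends to $\nu+(d-1)\delta_0$ by independence and interlacing. So the pair $(\mu,\rho)$ is tight. Replace it by a subsequential limit in law, which has exactly these means and still satisfies (4).

Put $s(z)=\int d\nu(t)/(t+z)$. A positive random variable $X$ satisfies $\mathbb{E}X\cdot\mathbb{E}X^{-1}\ge1$, so (4) gives
$$s(z)\big(z+d-1+zs(z)\big)\ge1.\tag{5}$$
Letting $z\downarrow0$ shows that $\int d\nu(t)/t\ge1/(d-1)$. Since $\|A\|_F^2\ge\operatorname{tr}(H_{S,Q}^*H_{S,Q})^{-1}$, the Frobenius bound follows.

Finally, suppose that $\sigma_{\min}^2\ge\lambda_0m$ along the subsequence, with $\lambda_0>0$. Then $\nu$ is supported on $[\lambda_0,\infty)$. Almost surely, so are $\mu$ and the part of $\rho$ away from 0. Identity (4) therefore continues analytically to $z=-\lambda$ for $0<\lambda<\lambda_0$. Its first factor is still positive there, so (5) holds there too. This gives
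$$d-1-\lambda\ge\frac1{s(-\lambda)}+\lambda s(-\lambda)\ge2\sqrt\lambda.$$
Hence $\lambda_0\le(\sqrt d-1)^2$. □

Some restriction on $N$ is necessary. If $m=2^p$ and $n\ge2m$, then almost every $Q\subseteq\mathbb{Z}_2^n$ of size $m$ is linearly independent, and $S$ can be chosen to make $H_{S,Q}$ a Hadamard matrix.

### 4.2 Riesz Bases

The *Riesz ratio* of $Q$ is the least squared condition number of a square submatrix $H_{S,Q}$. Theorem 1.2 of [4] gives particular sets whose Riesz ratio tends to infinity. The largest singular value of $H_{S,Q}$ is at least $\sqrt m$. Letting $d\downarrow1$ in Theorem 13 therefore shows that the Riesz ratio tends to infinity for *almost all* sets of size $m$, whenever $m=o(N)$ and $\ln N=m^{o(1)}$.

**Open Problems.**

- The worst-case value of $\min_S\|H_{S,Q}^{-1}\|_\infty$, over sets of $m=2^p$ characters of the groups $\mathbb{Z}_2^n$, lies between $(\ln\ln m)^{1/5}$ and $m$ for large $m$. Does it grow like a power of $m$?
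- The double logarithm comes from the root taken at each step of (3). Can the exponent $(60k)^{-k}$ in Theorem 8 be replaced by $1/\mathrm{poly}(k)$?
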